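# A NESTED LEVENBERG-MARQUARDT METHOD WITH QUASI-POLYNOMIAL ASYMPTOTIC COST UNDER A HÖLDERIAN LOCAL ERROR BOUND OF ANY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Superlinear convergence of Levenberg-Marquardt (LM) methods under a Hölderian local error bound is known for orders $\gamma>1/2$. Deflation reaches deeper singularities, but its known cost bounds are exponential when the dimension $n$ and $1/\gamma$ grow together. We construct a modified LM step that doubles the order of vanishing of a $C^\infty$ residual at any solution. Nesting this step gives a locally cubically convergent method for every $C^\infty$ system with a Hölderian local error bound of known order $\gamma\in(0,1]$. The solutions need not be isolated and no rank condition is imposed. For almost every choice of certain test vectors, all but finitely many iterations use only $(2n/\gamma)^{O(\log(2/\gamma))}$ function values, in exact real arithmetic. The other iterations call a safeguard whose cost we do not bound. It is never called near an open dense subset of the solution set. We also obtain a deflation of quasi-polynomial size for isolated roots of polynomial systems.

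**Key words:** *nonlinear equations, Levenberg-Marquardt method, Hölderian local error bound, singular solution, deflation, complexity*

**Mathematics Subject Classification:** *65H10, 65K05, 65Y20, 90C30*

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be a smooth map with Jacobian $J$, and let $X^*\ne\emptyset$ be the solution set of

$$F(x)=0. \tag{1.1}$$

All norms are Euclidean. The Levenberg-Marquardt (LM) step for (1.1) is

$$d=-(J^TJ+\lambda I)^{-1}J^TF=-J^T(JJ^T+\lambda I)^{-1}F,\qquad \lambda>0. \tag{1.2}$$

Its local behaviour depends on how well the residual controls the distance to $X^*$.

**Definition 1.1.** A Hölderian local error bound of order $\gamma\in(0,1]$ holds at $x^*\in X^*$ if there are $c,r_0>0$ such that

$$c\,\mathrm{dist}(x,X^*)\le\|F(x)\|^\gamma\quad\text{whenever }\|x-x^*\|\le r_0. \tag{1.3}$$

For $\gamma=1$, Yamashita and Fukushima [18] obtained quadratic convergence with $\lambda=\|F\|^2$. Fan [5, 6] reached cubic convergence by adding a second step with the same Jacobian. Orders $\gamma<1$ were studied for exact and inexact LM methods in [3, 15, 17]. Wang [16] treated Fan's accelerated modified method and proved superlinear convergence when $J$ is Hölder continuous of order $\nu\le1$ and $\gamma(1+\nu)>1$.

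This restriction is severe. By [3, Proposition 1], it excludes every isolated singular solution. Yet every real analytic system satisfies (1.3) for some $\gamma$, by Łojasiewicz's inequality. It is therefore natural to ask what fast convergence costs when $\gamma$ is small.

One could minimize the norm of a Taylor model of degree $p\approx1/\gamma$. That takes $\binom{n+p}{p}$ coefficients and the solution of a global polynomial problem.

The classical alternative is deflation, which appends derivatives to the system until the root is regular. For an isolated complex root, Leykin, Verschelde and Zhao [13] bounded the number of stages by the multiplicity, and Dayton and Zeng [4] bounded it by the depth. Each stage can double the size of the system. Lecerf's iteration [11] has a cost polynomial in the multiplicity. Giusti and Yakoubsohn [7] gave a numerical deflation for analytic systems, and Hauenstein and Wampler [8] treated nonisolated solutions. Cheaper methods exist when one stage suffices [12] or the corank is one [10].

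To compare these bounds, take $(x_1,x_2^2,\dots,x_n^n)$ in unknown nonlinear coordinates. Here $\gamma=1/n$, the multiplicity is $n!$, and the depth is $n(n-1)/2$. The general cost bounds just mentioned are all at least exponential in $n$. We know of no earlier bound that is subexponential in $n$ and $1/\gamma$ jointly.

We prove a quasi-polynomial bound, which is $n^{O(\log n)}$ in this example. Throughout, $F$ is $C^\infty$ and arithmetic on real numbers is exact.

- At any solution $\bar x$, a point within distance $\varepsilon$ of $\bar x$ can be turned into a point with residual $O(\varepsilon^K)$, using at most $(6n^2K)^{\log_2K}$ values of $F$. Here $K\ge2$ is any power of two. This holds for almost every choice of test vectors and for $\varepsilon$ below a threshold depending on $F$, $\bar x$, $K$ and these vectors. No error bound is needed (Theorem 2.5).
- Under (1.3) with known $\gamma$, a safeguarded iteration converges Q-cubically from every point near $x^*$. All but finitely many iterations use $(2n/\gamma)^{O(\log(2/\gamma))}$ values of $F$ (Theorem 3.2).

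The key is Lemma 2.2. If a residual vanishes to order $q$, we select at most $n$ of its directional derivatives so that one LM step on them produces a residual of order $2q$. Each direction depends on the earlier ones. In deflation, such dependence is differentiated again at every stage, and the costs multiply. We order the selections so that the extra terms vanish at the solution, and the costs add. Multiplication then occurs only across the $\log_2K$ doublings.

Appending derivatives and deciding ranks by a tolerance are ideas from deflation [7, 11, 13]. Giving different weights to tangential and normal variables is standard in resolution of singularities; see [1]. Our test vectors are a smooth analogue of the correct test sequences of Heintz and Schnorr [9].

Section 2 constructs the nested step and estimates its residual and cost. Section 3 proves the convergence rate, derives the deflation result, and shows that a uniform version of the problem is NP-hard. Section 4 contains concluding remarks.

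## 2 The Nested LM Step and the Order of Its Residual

No error bound is assumed in this section. We first describe one doubling, then nest the doublings.

Let $H(x,h)\in\mathbb R^m$ be smooth near $(\bar x,0)\in\mathbb R^n\times\mathbb R$, with components $H^{(i)}$. The variable $h$ will be a difference step, and $D$ denotes differentiation in $x$. For $h\ne0$ put

$$\Delta^kH(x,h)[u_1,\dots,u_k]=h^{-k}\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}H\Big(x+h\sum_{l\in S}u_l,\,h\Big), \tag{2.1}$$

so that $\Delta^0H=H$. For bounded $u_l$ and $(x,h)$ near $(\bar x,0)$, this equals

$$\int_{[0,1]^k}D^kH\Big(x+h\sum_l t_lu_l,\,h\Big)[u_1,\dots,u_k]\,dt. \tag{2.2}$$

Hence (2.1) extends smoothly in all its arguments to $h=0$, where its value is $D^kH(x,0)[u_1,\dots,u_k]$. We always use this extension.

We write $[v^a,w^b]$ for $a$ copies of $v$ followed by $b$ copies of $w$. For $h\ne0$, the difference $\Delta^{a+b}H[v^a,w^b]$ needs only $(a+1)(b+1)$ values of $H$.

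A *pivot* is a tuple $(a,b,i,z,w)$ with integers $a\ge1$, $b\ge0$, $1\le i\le m$ and vectors $z,w\in\mathbb R^n$. Its *type* is $(a,b)$. A list of $r$ pivots defines the following functions of $(x,h)$. Start with $P_0=I$. If the $s$-th pivot is $(a,b,i,z,w)$, set

$$\begin{aligned}
v_s&=P_{s-1}z,\\
g_s&=\Delta^{a+b-1}H^{(i)}[v_s^{a-1},w^b],\\
\ell_s&=\big(\Delta^{a+b}H^{(i)}[v_s^{a-1},w^b,e_k]\big)_{k=1}^n,\\
P_s&=P_{s-1}-\frac{P_{s-1}\ell_s^T\ell_sP_{s-1}}{\ell_sP_{s-1}\ell_s^T}.
\end{aligned} \tag{2.3}$$

Here $e_k$ are the coordinate vectors and $\ell_s$ is a row. The matrix $P_s$ is the orthogonal projector onto the common kernel of $\ell_1,\dots,\ell_s$.

Let $g=(g_1,\dots,g_r)^T$ and let $A$ have rows $\ell_1,\dots,\ell_r$. The *modified LM step* is

$$R(x,h)=x-A^T(AA^T+\|g\|^2I)^{-1}g. \tag{2.4}$$

This is (1.2) for the system $g=0$, with $A$ in place of its Jacobian. For the empty list, $R(x,h)=x$.

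We now specify which pivots to use. For an integer $q\ge1$, let

$$\mathcal T_q=\{(a,b):a\ge1,\ b\ge0,\ a+2b<2q\}.$$

Order these $q^2$ types by increasing $a+2b$, and **break ties by decreasing $b$**. Put

$$T_{a,b}(v,w)=D^{a+b}H(\bar x,0)[v^a,w^b].$$

A type is *active* on a subspace $V$ if $T_{a,b}$ does not vanish identically on $V\times\mathbb R^n$. Let $V_s$ be the range of $P_s(\bar x,0)$.

**Definition 2.1.** A list is *$q$-admissible at $\bar x$* if its $s$-th pivot $(a,b,i,z,w)$ satisfies the following for every $s$. The type $(a,b)$ is the first type of $\mathcal T_q$ that is active on $V_{s-1}$, and

$$T^{(i)}_{a,b}\big(P_{s-1}(\bar x,0)z,\,w\big)\ne0. \tag{2.5}$$

Such a list of length $r$ is *complete* if no type of $\mathcal T_q$ is active on $V_r$.

At $(\bar x,0)$, condition (2.5) says that $\ell_sv_s\ne0$, with $v_s\in V_{s-1}$. So the denominator in (2.3) is positive and $\dim V_s=n-s$. Consequently, for an admissible list, $A(\bar x,0)$ has full row rank and all functions in (2.3)–(2.4) are smooth near $(\bar x,0)$. An incomplete admissible list can always be extended, and one of length $n$ is complete.

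**Lemma 2.2.** *Suppose that $H(x,0)=O(\|x-\bar x\|^q)$, and let the list be $q$-admissible and complete at $\bar x$. Then*

$$R(\bar x,0)=\bar x,\qquad DR(\bar x,0)=P_r(\bar x,0),\qquad H(R(x,0),0)=O(\|x-\bar x\|^{2q}). \tag{2.6}$$

*Proof.* We set $h=0$ and omit it. The hypothesis on $H$ gives

$$T_{0,b}=0\quad\text{for }b<q. \tag{2.7}$$

Let $(a,b,i,z,w)$ be the $s$-th pivot, and write $v=v_s(\bar x)\in V_{s-1}$.

First, $g_s(\bar x)=T^{(i)}_{a-1,b}(v,w)=0$. Indeed, if $a\ge2$, the type $(a-1,b)$ precedes $(a,b)$, so it is inactive on $V_{s-1}$. If $a=1$, then $b<q$ and (2.7) applies.

Next we show that $Dg_s(\bar x)=\ell_s(\bar x)$. This is immediate for $a=1$. For $a\ge2$ and $e\in\mathbb R^n$, the chain rule gives

$$Dg_s(\bar x)e=\ell_s(\bar x)e+(a-1)D^{a+b-1}H^{(i)}(\bar x)\big[v^{a-2},w^b,Dv_s(\bar x)e\big]. \tag{2.8}$$

We claim that $T_{a-2,b+1}$ vanishes on $V_{s-1}\times\mathbb R^n$.

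Case 1: $a\ge3$. The type $(a-2,b+1)$ has the same weight $a+2b$ and a larger second entry. It therefore precedes $(a,b)$ and is inactive on $V_{s-1}$.

Case 2: $a=2$. Then $2+2b<2q$, so $b+1<q$ and (2.7) applies.

Thus $T_{a-2,b+1}(v,\cdot)\equiv0$. Differentiating this identity at $w$ in the direction $Dv_s(\bar x)e$ shows that the last term of (2.8) is zero.

We have proved $g(\bar x)=0$ and $Dg(\bar x)=A(\bar x)$. By (2.4), $R(\bar x)=\bar x$, and $DR=I-A^T(AA^T)^{-1}A=P_r$ at $\bar x$.

Let $\eta=\|x-\bar x\|$. Then $R(x)=\bar x+v'+w'$, where $v'=P_r(\bar x)(x-\bar x)\in V_r$ and $w'=O(\eta^2)$. Taylor's formula gives

$$H(R(x))=\sum_{a+b<2q}\frac{T_{a,b}(v',w')}{a!\,b!}+O(\eta^{2q}).$$

The terms with $a+2b<2q$ vanish, by completeness if $a\ge1$ and by (2.7) if $a=0$. Each other term is $O(\eta^{a+2b})=O(\eta^{2q})$. □

For $q=1$, the step (2.4) is an LM step on a maximal set of equations with independent gradients. Lemma 2.2 can then be applied to the new residual $H\circ R$ with $q=2$, and so on.

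Let $K=2^L$ with $L\ge1$. For $0\le j<L$ and $1\le s\le n$, fix a block $Z_{j,s}$ of $n+1$ pairs $(z,w)\in\mathbb R^{2n}$. We call these the *test vectors*. They may be drawn once, independently, from a Gaussian distribution.

**Algorithm 2.1** (nested LM step). The input is $x\in\mathbb R^n$ and $\varepsilon\in(0,1)$. Put $h=\varepsilon^K$, $H_0(\cdot,h)=F$ and $j=0$.

Step 1. Start an empty pivot list for $H=H_j$. For $s=1,\dots,n$, scan the types $(a,b)\in\mathcal T_{2^j}$ in order. For each type, scan the pairs $(z,w)\in Z_{j,s}$ and the components $i$ in a fixed order. Append the first pivot for which

$$\big|\Delta^{a+b}H_j^{(i)}(x,h)\big[(P_{s-1}(x,h)z)^a,w^b\big]\big|>\sqrt\varepsilon. \tag{2.9}$$

If a scan finds no such pivot, end the list.

Step 2. Keep this list fixed, let $R_j$ be the map (2.4) that it defines, and set

$$H_{j+1}(u,h)=H_j(R_j(u,h),h). \tag{2.10}$$

Increase $j$ by one. If $j<L$, return to Step 1.

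Step 3. Evaluate $H_L(x,h)$ recursively. Return $y=N(x,h)$ and $F(y)=H_L(x,h)$, where

$$N(\cdot,h)=R_0(\cdot,h)\circ\cdots\circ R_{L-1}(\cdot,h).$$

If a division by zero occurs, the algorithm reports failure.

For the analysis, define the *limit run* at $\bar x\in X^*$ by executing Steps 1 and 2 with $(x,h)=(\bar x,0)$ and with the right side of (2.9) replaced by $0$. The limit of an iteration may depend on the test vectors, so these must work at all solutions simultaneously.

**Lemma 2.3.** *For almost every choice of test vectors, the following holds at every $\bar x\in X^*$. For each $j<L$, the limit run produces a complete $2^j$-admissible list for $H_j$. For each $j\le L$, the map $H_j$ is smooth near $(\bar x,0)$ and $H_j(x,0)=O(\|x-\bar x\|^{2^j})$.*

*Proof.* Fix $(j,s)$. A *history* records the types, components and positions in their blocks of all pivots chosen before this scan. There are finitely many histories. Fix one, together with a type $(a,b)$ and a component $i$.

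Let $\zeta'$ collect the test vectors outside $Z_{j,s}$. Let $U$ be the open set of those $(x,\zeta')$ for which the history defines $H_j$ and $P_{s-1}$ as smooth functions near $(x,0,\zeta')$. The function

$$p(x,\zeta',\zeta)=D^{a+b}H_j^{(i)}(x,0)\big[(P_{s-1}(x,0)z)^a,w^b\big],\qquad \zeta=(z,w),$$

is smooth on $U\times\mathbb R^{2n}$ and polynomial in $\zeta$.

Write $Z_{j,s}=(\zeta_1,\dots,\zeta_{n+1})$. Call the test vectors *bad* if there is an $x$ with $(x,\zeta')\in U$ such that the polynomial $p(x,\zeta',\cdot)$ is nonzero but vanishes at every $\zeta_k$. A nonzero polynomial has finite order at each point. So in this case there are multi-indices $\alpha_k$ with

$$\partial_\zeta^{\alpha_k}p(x,\zeta',\zeta_k)=0,\qquad \nabla_\zeta\partial_\zeta^{\alpha_k}p(x,\zeta',\zeta_k)\ne0,\qquad k=1,\dots,n+1. \tag{2.11}$$

The variable $\zeta_k$ occurs only in the $k$-th equation. Hence, for fixed multi-indices, (2.11) defines a submanifold of codimension $n+1$ in the space of $x$ and all test vectors. Since $x$ has $n$ coordinates, this manifold has smaller dimension than the space of test vectors. Its projection to that space has measure zero. Taking the union over all discrete choices, we see that the bad test vectors form a null set.

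Fix test vectors outside this set, let $\bar x\in X^*$, and argue by induction along the limit run. Initially $H_0=F=O(\|x-\bar x\|)$.

Suppose that the earlier lists are admissible and complete, and that the current partial list is admissible. By Lemma 2.2, the earlier steps fix $\bar x$. No denominator vanishes there, so $(\bar x,\zeta')\in U$. The scan therefore finds a nonzero value for a type exactly when that type is active on $V_{s-1}$. So it either extends the list admissibly or ends with a complete list. When the list is complete, Lemma 2.2 gives the assertion for $H_{j+1}$. □

**Lemma 2.4.** *Algorithm 2.1 uses at most*

$$W=(6n^2K)^{\log_2K} \tag{2.12}$$

*values of $F$ and $O((n^3+m)W\log_2K)$ further operations.*

*Proof.* Let $q=2^j$. Every type in $\mathcal T_q$ satisfies $a+2(b+1)\le2q+1$, and hence $a(b+1)\le q(q+1)/2\le q^2$. So $g_s$ and $\ell_s$ together need at most $(n+1)q^2$ values of $H_j$. One value of $H_{j+1}$ then needs at most $1+n(n+1)q^2\le3n^2q^2$ values of $H_j$. By induction, one value of $H_j$ needs at most

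$$E_j=(3n^2)^j\,2^{j(j-1)}$$

values of $F$.

Step 1 makes at most $n$ scans. Each covers $q^2$ types and $n+1$ pairs, at a cost of at most $2q^2$ values of $H_j$ for each type and pair. Including the rows $\ell_s$, Step 1 uses at most $6n^2q^4E_j=2q^2E_{j+1}$ values of $F$. The total is at most

$$E_L+\sum_{j<L}2\cdot4^jE_{j+1}\le K^2E_L=(6n^2K)^L.$$

Tabulate the binomial coefficients and the powers of $h$ once. Forming an evaluation point and adding its value to a difference takes $O(n+m)$ operations. The linear algebra in (2.3)–(2.4) takes $O(n^3)$ operations per call. Each of the $L+1$ levels of the recursion has at most $W$ calls. □

**Theorem 2.5.** *Let $F$ be $C^\infty$ and let $K\ge2$ be a power of two. For almost every choice of test vectors, the following hold.*

*(a) For every $\bar x\in X^*$ there are $C,\varepsilon_0>0$ such that, whenever $0<\varepsilon\le\varepsilon_0$ and $\|x-\bar x\|\le\varepsilon$, Algorithm 2.1 returns a point $y$ with*

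$$\|y-\bar x\|\le2\varepsilon,\qquad \|F(y)\|\le C\varepsilon^K. \tag{2.13}$$

*(b) There is a relatively open dense set $X^\circ\subseteq X^*$ on which $C$ and $\varepsilon_0$ can be chosen locally independently of $\bar x$.*

*Proof.* Take test vectors as in Lemma 2.3.

(a) The limit run at $\bar x$ tests finitely many functions $\varphi(x,h)$, all smooth near $(\bar x,0)$. Since $\|x-\bar x\|\le\varepsilon$ and $h=\varepsilon^K$,

$$\varphi(x,h)=\varphi(\bar x,0)+O(\varepsilon).$$

For small $\varepsilon$, the inequality $|\varphi(x,h)|>\sqrt\varepsilon$ is thus equivalent to $\varphi(\bar x,0)\ne0$. By induction over the tests, the algorithm chooses the same pivots as the limit run. All its evaluation points tend to $\bar x$ as $\varepsilon\to0$, so no denominator vanishes for small $\varepsilon$.

Lemma 2.3 now gives

$$F(y)=H_L(x,h)=H_L(x,0)+O(h)=O(\varepsilon^K).$$

By Lemma 2.2, $N(\bar x,0)=\bar x$ and $DN(\bar x,0)$ is a product of orthogonal projectors. Therefore $\|y-\bar x\|\le\varepsilon+O(\varepsilon^2)+O(h)\le2\varepsilon$ for small $\varepsilon$.

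(b) Let $X_t$ consist of the solutions near which the outcomes of the first $t$ tests of the limit run are constant on $X^*$. This set is relatively open, and $X_0=X^*$.

Near a point of $X_t$, the next test, if there is one, asks whether one fixed continuous function vanishes. The relative boundary of its zero set is nowhere dense. Hence $X_{t+1}$ is dense in $X_t$. The number of tests is bounded, so the whole limit run is locally constant on an open dense set $X^\circ$.

Near a point of $X^\circ$, all solutions share the same maps $H_L$ and $N$. Each tested function either vanishes at all these solutions or is bounded away from zero. The estimates in (a) then depend only on local bounds for finitely many derivatives of these fixed functions, so they are uniform. □

## 3 Convergence Rate and Cost Under the Hölderian Local Error Bound Condition

We now iterate the nested step under the following assumption.

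**Assumption 3.1.** (a) $F$ is $C^\infty$.

(b) The error bound (1.3) holds at $x^*\in X^*$ with a known order $\gamma\in(0,1]$.

The constants in Theorem 2.5(a) may degenerate as $\bar x$ varies. The safeguard below forces the iterates to converge, after which we need that theorem only at their limit.

**Algorithm 3.1.** Choose $x_1\in\mathbb R^n$. Let $K$ be the smallest power of two with $K\ge6/\gamma^2$, fix the test vectors, and put $k=1$.

Step 1. Let $\rho_k=\|F(x_k)\|$. Stop if $\rho_k=0$. Otherwise put $\varepsilon_k=\rho_k^{3\gamma/4}$.

Step 2. Run Algorithm 2.1 with input $(x_k,\varepsilon_k)$. If it returns a point $y_k$ with

$$\|y_k-x_k\|\le3\varepsilon_k,\qquad \|F(y_k)\|\le\rho_k^{4/\gamma}, \tag{3.1}$$

set $x_{k+1}=y_k$ and go to Step 4.

Step 3 (safeguard). Find a point $x_{k+1}$ with

$$\|x_{k+1}-x_k\|\le\varepsilon_k/2,\qquad \|F(x_{k+1})\|\le\rho_k^{4/\gamma}, \tag{3.2}$$

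for example by scanning successively finer grids in this ball.

Step 4. Increase $k$ by one and return to Step 1.

The rate in the next theorem is enforced by (3.1) and (3.2). Its substance lies in parts (b) and (c), which say that the nested step alone eventually delivers this rate.

**Theorem 3.2.** *Let Assumption 3.1 hold. For almost every choice of test vectors and every $x_1$ sufficiently close to $x^*$, Algorithm 3.1 is well defined, and the following hold.*

*(a) It either stops at a solution or converges to some $\bar x\in X^*$, with*

$$\|x_{k+1}-\bar x\|\le C_1\,\mathrm{dist}(x_k,X^*)^3\le C_1\|x_k-\bar x\|^3 \tag{3.3}$$

*for all $k$ and a constant $C_1$.*

*(b) Step 3 is executed only finitely many times. Every other iteration uses at most*

$$W=(6n^2K)^{\log_2K},\qquad K<12/\gamma^2,$$

*new values of $F$ and $O((n^3+m)W\log_2K)$ further operations.*

*(c) Suppose that $x^*$ lies in the open dense set $X^\circ$ of Theorem 2.5, as every isolated solution does. Then Step 3 is never executed if $x_1$ is close enough to $x^*$.*

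*Proof.* Take test vectors as in Theorem 2.5, and take $x_1$ so close to $x^*$ that

$$\varepsilon_1\le\tfrac14,\qquad \rho_1^{\gamma/4}<\tfrac c2,\qquad \|x_1-x^*\|+6\varepsilon_1\le r_0. \tag{3.4}$$

(a) Each completed iteration satisfies

$$\|x_{k+1}-x_k\|\le3\varepsilon_k,\qquad \varepsilon_{k+1}\le\rho_k^3=\varepsilon_k^{4/\gamma}\le\varepsilon_k^4. \tag{3.5}$$

Hence $\sum_{l\ge k}\varepsilon_l\le2\varepsilon_k$, and all iterates lie within $r_0$ of $x^*$. As long as $\rho_k>0$, (1.3) and (3.4) give

$$\mathrm{dist}(x_k,X^*)\le\rho_k^\gamma/c<\varepsilon_k/2. \tag{3.6}$$

So the set of points satisfying (3.2) has nonempty interior, and the grid search terminates. The algorithm is therefore well defined.

If it does not stop, (3.5) shows that $x_k$ converges to a solution $\bar x$ and that

$$\|x_k-\bar x\|\le6\varepsilon_k. \tag{3.7}$$

Let $\kappa$ be a Lipschitz constant of $F$ on the ball of radius $2r_0$ about $x^*$. Then

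$$\|x_{k+1}-\bar x\|\le6\rho_k^3\le6\kappa^3\,\mathrm{dist}(x_k,X^*)^3.$$

(b) We may assume that the algorithm does not stop. Let $C$ and $\varepsilon_0$ be the constants of Theorem 2.5(a) at the limit $\bar x$. Suppose that Step 3 is executed at an iteration $k$ so late that $\varepsilon_k\le\varepsilon_0$ and $C\rho_k^{1/(2\gamma)}\le1$. By (3.2), (3.5) and (3.7),

$$\|x_k-\bar x\|\le\varepsilon_k/2+6\varepsilon_k^4\le\varepsilon_k.$$

Theorem 2.5(a) therefore applies to the call made in Step 2 of this same iteration. That call returned a point $y_k$ with $\|y_k-x_k\|\le3\varepsilon_k$ and

$$\|F(y_k)\|\le C\rho_k^{3\gamma K/4}\le C\rho_k^{9/(2\gamma)}\le\rho_k^{4/\gamma}. \tag{3.8}$$

So $y_k$ was accepted and Step 3 was not executed, a contradiction. The cost bound is Lemma 2.4.

(c) If $x_1$ is close enough to $x^*\in X^\circ$, all iterates and their nearest solutions lie in a neighbourhood where the constants of Theorem 2.5 are uniform. We may also assume $\varepsilon_1\le\varepsilon_0$ and $C\rho_1^{1/(2\gamma)}\le1$. By (3.6), that theorem applies at every iteration, with a nearest solution to $x_k$ in place of $\bar x$. The estimates leading to (3.8) give (3.1) for all $k$. □

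**Remark 3.3.** Suppose that $\|J^TF\|\ge c_1\|F\|^{2-\gamma}$ near $x^*$. For analytic $F$, this holds for all small $\gamma>0$ by Łojasiewicz's gradient inequality. Gradient steps can then replace the grid search, by the standard argument of [2].

Indeed, for a small fixed $t>0$, the step $u^+=u-tJ(u)^TF(u)$ decreases $\|F\|^2$ by at least $t\|J(u)^TF(u)\|^2$. Concavity of $s\mapsto s^{\gamma/2}$ gives

$$\|F(u)\|^\gamma-\|F(u^+)\|^\gamma\ge\tfrac12\gamma c_1\|u^+-u\|.$$

Started at $x_k$, these steps drive the residual to zero along a path of length $O(\rho_k^\gamma)=o(\varepsilon_k)$. So they reach a point satisfying (3.2), provided $x_1$ is close enough to $x^*$.

At an isolated root, the construction yields a deflation in the original variables. A straight-line program is a fixed sequence of arithmetic operations.

**Corollary 3.4.** *Let $F$ be a polynomial map computed by a division-free straight-line program of length $S\ge1$. Let $x^*$ be an isolated real solution at which (1.3) holds. Then there is a rational map $G$ from $\mathbb R^n$ to $\mathbb R^n$, defined near $x^*$, with*

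$$G(x^*)=0,\qquad G'(x^*)=I.$$

*It is computed by a straight-line program of length $S\,(2n/\gamma)^{O(\log(2/\gamma))}$ whose only constants are integers and the constants of the program for $F$.*

*Proof.* Let $K=2^L$ be the smallest power of two with $K\ge2/\gamma$. Choose complete admissible lists at $x^*$ for $H_0,\dots,H_{L-1}$. Their vectors can be taken integral, since a nonzero polynomial cannot vanish on all of $\mathbb Z^{2n}$. By Lemma 2.2 and (1.3),

$$c\|N(x,0)-x^*\|\le\|H_L(x,0)\|^\gamma=O(\|x-x^*\|^2).$$

Thus $G(x)=x-N(x,0)$ has the required value and derivative.

Let $S_j$ be the program length for $H_j(\cdot,0)$, and let $q=2^j$. To obtain $g_s$ and the $k$-th entry of $\ell_s$, run this program at $x+t_1v_s+t_2w+t_3e_k$ over the algebra

$$\mathbb R[t_1,t_2,t_3]/(t_1^a,\,t_2^{b+1},\,t_3^2).$$

Up to the factor $(a-1)!\,b!$, they are the coefficients of $t_1^{a-1}t_2^b$ and $t_1^{a-1}t_2^bt_3$ in the $i$-th component. The algebra has dimension at most $2q^2$, and all divisors are units near $x^*$. So each operation in it costs $O(q^4)$ real operations.

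The matrix inverted in (2.4) is positive definite near $x^*$, so elimination needs no pivoting. Hence $S_{j+1}=O(n^2q^4S_j+n^3)$. The program for $H_L(\cdot,0)$ computes $N(\cdot,0)$ on the way, and the bound follows. □

The system $G=0$ satisfies the ordinary local error bound, which is the hypothesis behind the cubic convergence results of [5, 6].

The corollary also covers an isolated complex root of depth $d$, after identifying $\mathbb C^n$ with $\mathbb R^{2n}$. Each $(x_i-x_i^*)^{d+1}$ lies in the local ideal generated by $F$, so (1.3) holds with $\gamma=1/(d+1)$. For $d\ge2$, the overhead is $(nd)^{O(\log d)}$, compared with the bound $2^{O(d)}$ on the growth of the system in [4, 13].

Finally, we explain why we do not bound the number of safeguard calls in terms of the constants in (1.3). In the Turing model, even a modest reduction of the residual is hard at $\gamma=1/2$.

**Proposition 3.5.** *The following problem is NP-hard. The input is a quadratic map $F:\mathbb R^n\to\mathbb R^m$ with rational coefficients in $[-1,1]$. It is promised that $\mathrm{dist}(0,X^*)\le2^{-m}$ and*

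$$\mathrm{dist}(x,X^*)\le3\sqrt n\,\|F(x)\|^{1/2}\quad\text{for all }x. \tag{3.9}$$

*The task is to find a rational $x$ with $\|F(x)\|<\|F(0)\|/\sqrt m$.*

*Proof.* Given triples of distinct indices in $\{1,\dots,n\}$, it is NP-complete to decide whether some $\sigma\in\{\pm1\}^n$ has $\sigma_i+\sigma_j+\sigma_k=-1$ on every triple. This is monotone one-in-three satisfiability [14].

Let $m$ be $n$ plus the number of triples, and let $t=4^{-m}$. Define the components of $F$ by

$$f_i(x)=x_i^2-t^2,\qquad f_{ijk}(x)=t(x_i+x_j+x_k+t).$$

Suppose that the instance is satisfiable. Then $\mathrm{dist}(0,X^*)=t\sqrt n\le2^{-m}$ and $\|F(0)\|=t^2\sqrt m$.

Let $\sigma$ be the sign vector of a point $x$, with sign $+1$ at zero. Since $|f_i|=|x_i-t\sigma_i|(|x_i|+t)$, we have

$$t|x_i-t\sigma_i|\le|f_i|,\qquad \|x-t\sigma\|^2\le\sqrt n\,\|F(x)\|.$$

If $\sigma$ satisfies all triples, (3.9) follows at once. If it violates a triple, then

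$$2t^2\le|f_{ijk}|+|f_i|+|f_j|+|f_k|\le2\|F(x)\|. \tag{3.10}$$

In that case $\mathrm{dist}(x,X^*)\le\|x-t\sigma\|+2t\sqrt n$, and (3.9) follows again.

So the promise holds. By (3.10), the signs of any $x$ with $\|F(x)\|<t^2$ satisfy all triples. Running an algorithm for the task within its time bound and checking the signs therefore decides satisfiability. □

## 4 Conclusions

A single LM step on at most $n$ suitably ordered directional derivatives doubles the order of vanishing of a smooth residual. For $C^\infty$ systems, nesting this step gives local cubic convergence under a Hölderian local error bound of any known order. With almost any test vectors, the cost of all but finitely many iterations is quasi-polynomial in $n$ and $1/\gamma$. This bound does not depend on the multiplicity or on the shape of the solution set.

The result is asymptotic and assumes exact arithmetic. We have not bounded the work done by the safeguard, and we make no claim about floating-point performance. For small depth or small multiplicity, existing deflation methods can be much cheaper. We do not know whether the quasi-polynomial bound can be replaced by one that is polynomial in $n$ and $1/\gamma$.
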